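\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Gcl}{\Gamma_{\mathrm{cl}}}
\newcommand{\whi}{\bar{\omega}_i}
\newcommand{\wlo}{\underline{\omega}_i}
\newcommand{\thi}{\bar{\omega}_i^{\mathrm{th}}}
\newcommand{\tlo}{\underline{\omega}_i^{\mathrm{th}}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\title{A Short Proof of Stability and Safety\\
for Distributed Transient Frequency Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

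\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhang and Cort\'es on
distributed transient frequency control. The theorem concerns swing
dynamics with positive inertia and damping, and an equilibrium whose
angle differences lie in $(-\pi/2,\pi/2)$ and whose frequency lies
strictly inside the deadbands of the controller. It asserts that the
controlled frequencies stay in, or monotonically approach, their safe
intervals, and that the equilibrium is stable and attracts the
admissible states in an energy sublevel set. Our proof uses only
calculus and the basic existence theorem for differential equations.
It needs neither Nagumo's theorem, nor LaSalle's principle, nor
uniqueness of the equilibrium. The main observation is that the
deadband makes the energy dissipation dominate the control effort. On
the same set of initial states, the argument also gives exponential
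convergence and an explicit bound on the time needed to reach the safe
intervals.
\end{abstract}

\section{Introduction}

A power network can be on its way to a synchronous steady state and
still pass through frequencies at which its generators trip.
\citet{ZC19} addressed this problem with a distributed feedback law
that keeps selected frequencies within prescribed limits and leaves the
steady state unchanged. Their main result, Theorem~5.3 in the arXiv
version (whose numbering we use), collects six guarantees on the closed
loop. Our purpose is to derive all of them by a more direct argument.

\emph{Literature review.}
The original proof passes through four preparatory results. Lemma~4.1
there obtains stability and convergence from the energy function of
\citet{Vu18}, using Lyapunov's theorem, LaSalle's principle, and a
quoted uniqueness property of the equilibrium. Lemmas~4.3 and~4.4
obtain frequency invariance from Nagumo's theorem. Proposition~5.1
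proves that the controller is locally Lipschitz through estimates near
the points where its denominators vanish. Later work adds a predictive
layer \citep{ZC20} or relaxes the design constraints in order to learn
a controller \citep{YZC24}. We know of no proof of the theorem simpler
than the original one, and take that proof as our point of comparison.

Several of our tools are borrowed. Using a barrier inequality outside
the safe set, rather than a tangency condition on its boundary, is
standard for zeroing barrier functions \citep{Ames17} and is studied
systematically by \citet{KAC21}. Our convergence argument adapts a
device from the analysis of the heavy ball with friction, where one
differentiates the squared distance to a minimizer and invokes
convexity; see \citet{Alvarez00}. For swing dynamics under other
controllers, \citet{WDM18} and \citet{CJZ23} avoid LaSalle's principle
and obtain exponential rates by adding cross terms to the energy.

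\emph{Statement of contributions.}
We prove the theorem from one short lemma, under the standing
assumptions of Section~\ref{sec:problem}. There are three
simplifications. First, we write each branch of the controller as a
quotient whose denominator never vanishes, so that Lipschitz continuity
requires no estimates. Second, we obtain frequency invariance and
monotone recovery together, from the fact that the distance to the safe
interval cannot increase. Third, we observe that the deadband bounds
the control effort by the rate at which the energy $V$ is dissipated.
Convexity then gives an inequality $V+\dot W\le -N\dot V$, with $W$
bounded and $N$ constant, and one integration proves convergence. The
energy identity and the argument that traps a trajectory in a sublevel
set are classical, and we keep them as in \citet{ZC19}.

The proof gives slightly more than the original statement. Solutions
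exist for all positive times from every initial state, which was a
hypothesis outside the sublevel set. For admissible states inside that
set, we also bound the control effort, the entry time, and the rate of
convergence.

\section{Preliminaries}\label{sec:prelim}

Here we fix notation and state the two standard facts that we use.

\paragraph{Notation.}
We write $a_+=\max\{a,0\}$, and $\ones$ for the all-ones vector. The
sine of a vector is taken entry by entry. A class-$\mathcal K$ function
is a continuous, strictly increasing $\alpha:\real\to\real$ with
$\alpha(0)=0$.

\paragraph{Differential equations.}
If $f$ is locally Lipschitz on $\real^k$, then $\dot x=f(x)$ has a
unique maximal solution from each initial state. This solution is
defined for all $t\ge0$ unless it is unbounded on a bounded time
interval \citep[Chapter~3]{Khalil02}.

\paragraph{Graph theory.}
Consider a graph with $n$ vertices and $m$ arbitrarily oriented edges.
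Its incidence matrix $D\in\real^{m\times n}$ is given by
$(D\theta)_k=\theta_i-\theta_j$ when edge $k$ goes from $i$ to $j$. If
the graph is connected, then $\ker D=\real\ones$.

\section{Problem statement}\label{sec:problem}

This section recalls the model, the energy, and the controller of
\citet{ZC19}.

\subsection{Power network model}

The network is a connected graph with $n\ge2$ buses and $m$ lines. The
state $x=(\lambda,\omega)\in\real^{m+n}$ consists of the angle
differences across the lines and the bus frequencies. It obeys
\begin{equation}\label{eq:swing}
  \dot\lambda=D\omega,\qquad M\dot\omega=u-q,\qquad
  q\triangleq E\omega+D^TY_b\sin\lambda-p .
\end{equation}
The inertia, damping, and susceptance matrices $M$, $E$, and $Y_b$ are
diagonal, with positive diagonal entries $M_i$, $E_i$, and $b_k$. The
injection $p$ is constant, and $u_i=0$ unless $i$ belongs to the set
$\CC$ of controlled buses. A state is \emph{admissible} if
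$\lambda\in\range(D)$.

Let $\omega^\infty=\ones^Tp/\ones^TE\ones$ and
$\tilde p=p-\omega^\infty E\ones$, and let $\Gamma=(-\pi/2,\pi/2)^m$,
with closure $\Gcl$. We assume throughout that there is an equilibrium
$x^\infty=(\lambda^\infty,\omega^\infty\ones)$ of the uncontrolled
network with
\begin{equation}\label{eq:equilibrium}
  \lambda^\infty\in\Gamma\cap\range(D),\qquad
  D^TY_b\sin\lambda^\infty=\tilde p .
\end{equation}
Remark~\ref{rem:hypothesis} relates this to the wording of the original
theorem. With $\nu=\omega-\omega^\infty\ones$, the energy is
\[
  V(x)=\tfrac12\nu^TM\nu+U(\lambda),\qquad
  U(\lambda)=\sum_{k=1}^m b_k\bigl(\cos\lambda_k^\infty-\cos\lambda_k
  -(\lambda_k-\lambda_k^\infty)\sin\lambda_k^\infty\bigr).
\]
Since $\nabla U(\lambda)=Y_b(\sin\lambda-\sin\lambda^\infty)$, the
dynamics~\eqref{eq:swing} can be written as
\begin{equation}\label{eq:shifted}
  \dot\lambda=D\nu,\qquad M\dot\nu+E\nu=u-D^T\nabla U(\lambda).
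\end{equation}
The function $U$ is strictly convex on $\Gcl$, and both $U$ and
$\nabla U$ vanish at $\lambda^\infty$. Hence
\begin{equation}\label{eq:convex}
  0<U(\lambda)\le(\lambda-\lambda^\infty)^T\nabla U(\lambda),
  \qquad\lambda\in\Gcl\setminus\{\lambda^\infty\}.
\end{equation}
In particular, $c\triangleq\min_{\partial\Gamma}U$ is positive, and the
sets
\[
  \Phi_\beta=\{x\mid\lambda\in\Gcl,\ V(x)\le c/\beta\},\qquad\beta>1,
\]
are nested compact neighborhoods of $x^\infty$ with intersection
$\{x^\infty\}$. Every neighborhood of $x^\infty$ therefore contains one
of them.

\subsection{Distributed controller}

Each bus $i\in\CC$ has a safe interval $I_i=[\wlo,\whi]$ and a deadband
$[\tlo,\thi]$, where
\begin{equation}\label{eq:thresholds}
  \wlo<\tlo<\omega^\infty<\thi<\whi .
\end{equation}
Fix $\epsilon>0$ such that every deadband contains
$[\omega^\infty-\epsilon,\omega^\infty+\epsilon]$. Given locally
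Lipschitz class-$\mathcal K$ functions $\bar\alpha_i$ and
$\underline\alpha_i$, the controller is
\begin{equation}\label{eq:controller}
  u_i=\begin{cases}
    \min\{0,\,q_i-\bar h_i(\omega_i)\}&\text{if }\omega_i>\thi,\\
    0&\text{if }\tlo\le\omega_i\le\thi,\\
    \max\{0,\,q_i+\underline h_i(\omega_i)\}&\text{if }\omega_i<\tlo,
  \end{cases}
\end{equation}
where
\[
  \bar h_i(\omega_i)=\frac{\bar\alpha_i(\omega_i-\whi)}{\omega_i-\thi},
  \qquad
  \underline h_i(\omega_i)=
  \frac{\underline\alpha_i(\wlo-\omega_i)}{\tlo-\omega_i}.
\]

\section{Constraints satisfied by the controller}

The following lemma contains all that we need to know about the
feedback.

\begin{lemma}[Regularity and sign constraints]\label{lem:controller}
The controller~\eqref{eq:controller} is locally Lipschitz on
$\real^{m+n}$ and satisfies
\begin{equation}\label{eq:deadband}
  \nu^Tu\le-\epsilon\|u\|_1 .
\end{equation}
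Moreover, for each $i\in\CC$,
\begin{equation}\label{eq:inward}
  u_i-q_i\le-\bar h_i(\omega_i)<0\ \text{ if }\omega_i>\whi,\qquad
  u_i-q_i\ge\underline h_i(\omega_i)>0\ \text{ if }\omega_i<\wlo .
\end{equation}
\end{lemma}

\begin{proof}
The input $u_i$ can be negative only if $\nu_i>\epsilon$, and positive
only if $\nu_i<-\epsilon$. This gives~\eqref{eq:deadband}. Comparing
the minimum and the maximum in~\eqref{eq:controller} with their second
arguments gives~\eqref{eq:inward}.

For regularity, let $s=(\omega_i-\thi)_+$ and
$g=\bar\alpha_i(\omega_i-\whi)-sq_i$. Since $g<0$ wherever $s=0$, the
quotient
\[
  \bar v=\frac{g_+}{\max\{s,-g\}}
\]
has a positive denominator everywhere, and so is locally Lipschitz. It
equals $0$ where $s=0$, and $g_+/s=(\bar h_i-q_i)_+$ where $s>0$.
Define $\underline v$ in the same way from $s=(\tlo-\omega_i)_+$ and
$g=\underline\alpha_i(\wlo-\omega_i)+sq_i$. Then
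$u_i=\underline v-\bar v$.
\end{proof}

\section{Stability and frequency guarantees}

We can now state and prove the theorem of \citet{ZC19}.

\begin{theorem}[Stability and safety of the closed loop]\label{thm:main}
Assume~\eqref{eq:equilibrium} and~\eqref{eq:thresholds}, and apply the
controller~\eqref{eq:controller} to the network~\eqref{eq:swing}. Let
$x(0)\in\Phi_\beta$ be admissible, with $\beta>1$. Then:
\begin{enumerate}
\item\label{it:exist} there is a unique solution on $[0,\infty)$;
\item\label{it:trap} $x(t)$ remains admissible and in $\Phi_\beta$;
\item\label{it:converge} $x^\infty$ is stable, and $x(t)\to x^\infty$;
\item\label{it:off} $u(x(t))=0$ for all sufficiently large $t$;
\item\label{it:safe} if $i\in\CC$ and $\omega_i(0)\in I_i$, then
  $\omega_i(t)\in I_i$ for all $t\ge0$;
\item\label{it:recover} if $i\in\CC$ and $\omega_i(0)\notin I_i$, then
  the distance from $\omega_i(t)$ to $I_i$ decreases monotonically to
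  zero, and $\omega_i(t)\in I_i$ for all sufficiently large $t$.
\end{enumerate}
Statements~\ref{it:exist} and~\ref{it:safe}, and the monotone
convergence in~\ref{it:recover}, hold for every $x(0)\in\real^{m+n}$.
\end{theorem}

\begin{proof}
In the first two steps the initial state is arbitrary.

\emph{Existence.} By Lemma~\ref{lem:controller}, there is a unique
maximal solution. By~\eqref{eq:shifted} and~\eqref{eq:deadband},
\begin{equation}\label{eq:kinetic}
  \frac{d}{dt}\,\tfrac12\nu^TM\nu
  \le-\nu^TE\nu-\epsilon\|u\|_1-(D\nu)^T\nabla U(\lambda).
\end{equation}
The right side is bounded above by a constant, since $E$ is positive
definite and $\nabla U$ is bounded. Thus $\nu$, and with it $\lambda$,
is bounded on bounded time intervals, which proves~\ref{it:exist}.

\emph{Frequency safety.} For $i\in\CC$, the squared distance from
$\omega_i$ to $I_i$ is the continuously differentiable function
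$(\omega_i-\whi)_+^2+(\wlo-\omega_i)_+^2$. As
$M_i\dot\omega_i=u_i-q_i$, its time derivative is nonpositive
by~\eqref{eq:inward}. If its limit were positive, then $\omega_i$ would
converge to a point outside $I_i$ while~\eqref{eq:inward} kept
$\dot\omega_i$ bounded away from zero, which is impossible. This
proves~\ref{it:safe} and the monotone convergence in~\ref{it:recover}.

\emph{Stability.} The last term of~\eqref{eq:kinetic} is $-\dot U$, so
\begin{equation}\label{eq:dissipation}
  -\dot V\ge\nu^TE\nu+\epsilon\|u\|_1 .
\end{equation}
If $x(0)\in\Phi_\beta$, then $U(\lambda(t))\le V(x(t))\le c/\beta<c$.
Hence $\lambda(t)$ never meets $\partial\Gamma$, and $x(t)$ stays in
$\Phi_\beta$. This holds for every $\beta>1$, so $x^\infty$ is stable.
Admissibility is preserved because $\dot\lambda\in\range(D)$,
and~\ref{it:trap} follows.

\emph{Convergence.} Since $\ker D=\real\ones$, the equations
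\[
  D\delta=\lambda-\lambda^\infty,\qquad\ones^TE\delta=0
\]
define $\delta\in\real^n$ as a linear function of
$\lambda-\lambda^\infty\in\range(D)$. Thus $\delta$ is bounded, and
$\dot\delta$ is a linear function of $\nu$. Also
$\dot\delta-\nu\in\ker D$, so $\delta^TE\dot\delta=\delta^TE\nu$.
By~\eqref{eq:shifted}, the function
$W=\delta^TM\nu+\frac12\delta^TE\delta$ therefore satisfies
\[
  \dot W=\dot\delta^TM\nu+\delta^T(M\dot\nu+E\nu)
  =\dot\delta^TM\nu+\delta^Tu
   -(\lambda-\lambda^\infty)^T\nabla U(\lambda).
\]
Adding $V$ and using~\eqref{eq:convex}, we obtain
\begin{equation}\label{eq:key}
  V+\dot W\le(\dot\delta+\tfrac12\nu)^TM\nu+\delta^Tu\le-N\dot V
\end{equation}
for a constant $N>0$. The second inequality follows
from~\eqref{eq:dissipation}, because $(\dot\delta+\frac12\nu)^TM\nu$ is
a quadratic form in $\nu$ and $\delta$ is bounded. As $V$ is
nonincreasing and $W+NV$ is bounded along the solution,
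\[
  tV(x(t))\le\int_0^tV(x(\tau))\,d\tau\le-\bigl[W+NV\bigr]_0^t=O(1).
\]
Hence $x(t)$ eventually lies in each $\Phi_{\beta'}$, $\beta'>1$, which
completes~\ref{it:converge}. In particular, after some time every
controlled frequency stays in its deadband. This gives~\ref{it:off} and
the rest of~\ref{it:recover}.
\end{proof}

\begin{remark}[The equilibrium hypothesis]\label{rem:hypothesis}
\citet{ZC19} state the theorem under the condition
$\|DL^\dagger\tilde p\|_\infty<1$, where $L^\dagger$ is the
pseudoinverse of $L=D^TY_bD$. Its only role is to supply, by reference
to \citet{DCB13}, a unique solution of~\eqref{eq:equilibrium}. Their
energy, their sublevel set, and their conclusions are defined in terms
of that solution. Theorem~\ref{thm:main} thus covers every case in
which the original statement is defined.

We assume~\eqref{eq:equilibrium} directly because \citet{DCB13} prove
the norm condition sufficient for particular classes of networks, and
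report counterexamples in general. For a concrete one, take a
cyclically oriented $5$-cycle with $Y_b=I$, so that
$\range(D)=\ones^\perp$. Let $p=D^Tz$ with
$z=0.99\,(1,1,-1,-\frac12,-\frac12)^T$. Then $DL^\dagger\tilde p=z$,
and the norm condition holds. A solution of~\eqref{eq:equilibrium}
would have $\sin\lambda^\infty=z+\ell\ones$ with $\ell>-0.01$, giving
the contradiction
\[
  0=\ones^T\lambda^\infty
  >2\arcsin(0.98)-\pi/2-2\arcsin(0.505)>0.1 .
\]
\end{remark}

\section{Closed-loop performance bounds}

The proof of the theorem is complete. In this section we record three
estimates that follow from the same inequalities. The second one bounds
the entry time for the controller as it stands, whereas the procedure
in \citet[Remark~6.3]{ZC19} first tightens the safe interval used in
the feedback.

\begin{corollary}[Control effort, entry time, and convergence rate]
Under the hypotheses of Theorem~\ref{thm:main}, with
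$x(0)\in\Phi_\beta$ admissible, let $V_0=V(x(0))$. Then:
\begin{enumerate}
\item $\int_0^\infty\|u(x(t))\|_1\,dt\le V_0/\epsilon$;
\item for $i\in\CC$, one has $\omega_i(t)\in I_i$ whenever
  $t\ge V_0/(E_i\rho_i^2)$, where
  $\rho_i=\min\{\whi-\omega^\infty,\omega^\infty-\wlo\}$;
\item $\|x(t)-x^\infty\|_2\le Ke^{-\sigma t}\|x(0)-x^\infty\|_2$ for
  all $t\ge0$, where $K,\sigma>0$ depend only on the network, its
  equilibrium, and $\epsilon$. In particular, they do not depend on
  $\beta$ or on the class-$\mathcal K$ functions.
\end{enumerate}
\end{corollary}

\begin{proof}
For~(i), integrate~\eqref{eq:dissipation} and use $V\ge0$ on
$\Phi_\beta$. For~(ii), suppose that $\omega_i(t)\notin I_i$. By
invariance of $I_i$, we have $|\nu_i|>\rho_i$ throughout $[0,t]$.
Then~\eqref{eq:dissipation} gives $0<V(x(t))\le V_0-E_i\rho_i^2t$.

For~(iii), let $\lambda\in\Gcl$ and $\xi=\lambda-\lambda^\infty$.
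Taylor's formula gives
\[
  U(\lambda)=\sum_{k=1}^mb_k\xi_k^2
  \int_0^1(1-r)\cos(\lambda_k^\infty+r\xi_k)\,dr .
\]
The cosine is concave and nonnegative on $[-\pi/2,\pi/2]$, so
$\cos(\lambda_k^\infty+r\xi_k)\ge(1-r)\cos\lambda_k^\infty$. Each
integral therefore lies between $\frac13\cos\lambda_k^\infty$ and
$\frac12$, and $V$ lies between two positive multiples of
$\|x-x^\infty\|_2^2$. On admissible states $W$ is a quadratic form in
$x-x^\infty$, so $|W|\le CV$ for a constant $C$. By~\eqref{eq:key} and
$\dot V\le0$, the function $H=W+(N+C+1)V$ satisfies
\[
  V\le H\le(N+2C+1)V,\qquad\dot H\le-V\le-\frac{H}{N+2C+1}.
\]
This gives the exponential bound. The constants have the stated
dependence because the bound on $\delta$ used to choose $N$ comes from
$\lambda\in\Gcl$ alone.
\end{proof}

\section{Conclusions}

We have derived the guarantees of Zhang and Cort\'es from the local
Lipschitz continuity of their controller and two sign constraints. One
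constraint moves an unsafe frequency toward its safe interval. The
other bounds the control effort by the dissipated energy, and together
with convexity it gives convergence from the admissible states of
$\Phi_\beta$. The proof of Theorem~\ref{thm:main} uses only the
conclusions of Lemma~\ref{lem:controller} and the vanishing of the
input in the deadbands, so it applies to any other feedback with these
properties. Input saturation and buses without inertia lie outside the
setting considered here.

\end{document}
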